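\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Ez}{\mathbb E_{\mathbf z}}
\newcommand{\lam}{\lambda}
\newcommand{\um}{\underline m}
\newcommand{\hA}{\hat A}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Stochastic Gradient Descent in Hilbert Scales:\\ An Elementary Proof of the Excess Risk Bound}
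\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\"ucke and Reiss bounded the excess risk of tail-averaged mini-batch Stochastic Gradient Descent (SGD) for least squares learning in a Hilbert scale. Their proof joins a high probability analysis of batch Gradient Descent to a separate variance bound for SGD. We give a short, self-contained proof that works in expectation throughout. One second moment inequality is applied twice: first to the residuals on the training sample, and then to the averaged iterate. No concentration inequality, exceptional event or Heinz inequality is needed. The theorem is recovered under its original assumptions, and we also obtain a version without remainder term.
\end{abstract}

\section{Introduction}

When SGD visits a data point more than once, its gradients are no longer unbiased for the expected risk. Error bounds must then account for two sources of randomness, the sample and the mini-batches, and the size of the second depends on the iterates that one is trying to control. M\"ucke and Reiss \cite{MR20} obtained such a bound for least squares regression in a reproducing kernel Hilbert space (RKHS), with smoothness measured in a \emph{Hilbert scale}. Their main theorem describes how step-size, batch size, stopping time and regularity enter the excess risk. This note is about its proof.

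The established approach goes back to \cite{LR17}. One analyzes batch Gradient Descent (GD) and then bounds the deviation of SGD from it. This was carried out for averaged SGD in \cite{PRB18}, and for tail-averaging with mini-batches in \cite{MNR19}. The proof in \cite{MR20} adapts \cite{MNR19}, and these two papers are the closest to ours. It treats GD by spectral filter estimates, the Heinz and Cordes inequalities, and concentration bounds from \cite{BMM19,LRRC18}. For the deviation it invokes the variance analysis of \cite{MNR19}, which in turn needs a uniform high probability bound on the GD iterates.

Simpler arguments are available for neighboring problems. One-pass SGD is treated in \cite{JKK17,MMO25}, and ridge regression is analyzed in expectation in \cite{MoR22}. The stability analysis of multi-pass SGD in \cite{VFKR26} assumes strong convexity or a Polyak--\L{}ojasiewicz condition. None of these covers the theorem of \cite{MR20}, and we know of no later proof of it.

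We compare SGD directly with GD on the expected risk. The difference is a linear combination of the sampling noise and the mini-batch noise, and one inequality, \eqref{eq:master} below, bounds all such combinations in terms of the largest mean squared residual $v$ on the sample. Applied to the residuals themselves, it returns $\frac34 v$ plus known terms, and hence bounds $v$. Applied to the tail average, it bounds the risk. What is left is one mixed moment of two i.i.d.\ sums, which we multiply out. Beyond the spectral theorem and basic facts on operators and expectations, no outside result is used.

\paragraph{Outline}
Section \ref{sec:setting} fixes the setting. Section \ref{sec:results} states the results and relates the argument to earlier work. The Appendix contains the complete proofs, with the central one in Appendix \ref{app:estimation}.

\section{Learning in Hilbert Scales: Setting}
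\label{sec:setting}

Let $\rho$ be a distribution on $\cX\times[-M,M]$ with marginal $\rho_X$, and let $\mathbf z=(z_1,\dots,z_n)$, $z_i=(x_i,y_i)$, be an i.i.d.\ sample from it. Let $\cH$ be a separable RKHS on $\cX$ with measurable kernel $K$ and norm $\|\cdot\|$, and put $K_x=K(x,\cdot)$.

Let $L$ be a positive self-adjoint operator in $\cH$ with bounded inverse. The Hilbert scale generated by $L$ has norms $\|f\|_s=\|L^sf\|$. For $s\ge0$ its spaces are $\cH_s=\cD(L^s)$, and for $s<0$ they are the completions of $\cH$. Except in Section \ref{sec:pre} we take $s\geq0$. With $\phi_x:=L^{-s}K_x$ we have $f(x)=\inner{L^sf,\phi_x}$ for $f\in\cH_s$.

\begin{assumption}[Boundedness]
\label{ass:bounded}
There is $\kappa_s<\infty$ with $\|\phi_x\|\le\kappa_s$ for $\rho_X$-almost all $x$.
\end{assumption}

A kernel bounded by $\kappa^2$ satisfies this with $\kappa_s=\kappa\|L^{-s}\|$.\footnote{In \cite{MR20}, $\kappa_s^2$ is introduced as a bound on the covariance operator. The proofs there use it as a pointwise bound, for instance on the spectrum of the empirical covariance, and we adopt this meaning.} The covariance operator and its \emph{effective dimension} are
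\[
\cT_s=\E[\phi_x\otimes\phi_x]\;,\qquad \cN(\lam)=\Tr\big[\cT_s(\cT_s+\lam)^{-1}\big]\;.
\]
Let $\cS:\cH\to L^2(\cX,\rho_X)$ be the inclusion. The target $f_\cH$ is the $L^2$-projection of $\E[y|x]$ onto the closure of the range of $\cS$. It need not equal $\E[y|x]$. For $f_\cH\in\cH_s$ we set
\[
\sigma_*^2:=\esssup_x\ \E\big[(y-f_\cH(x))^2\,\big|\,x\big]\;,\qquad \Sigma:=M+\kappa_s\|L^sf_\cH\|\;,
\]
so that $\sigma_*\le\Sigma$. Unless stated otherwise, $\lesssim$ hides a constant that depends only on $\kappa_s$.

\section{SGD in Hilbert Scales: Error Bounds}
\label{sec:results}

\subsection{Tail-averaged SGD}

Fix a batch size $b$, a step-size $\gamma>0$ and a number of steps $T\ge1$. Draw $j_1,\dots,j_{bT}$ uniformly from $\{1,\dots,n\}$, independently of each other and of $\mathbf z$. Starting at $f_0=0$, define
\begin{equation}
\label{eq:sgd}
f_t=f_{t-1}-\frac\gamma b\sum_{i=b(t-1)+1}^{bt}\big(f_{t-1}(x_{j_i})-y_{j_i}\big)L^{-2s}K_{x_{j_i}}\;,\qquad
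\bar f_T=\frac2T\sum_{t=\lfloor T/2\rfloor+1}^Tf_t\;.
\end{equation}
A bar will always denote this tail average. As in \cite{MR20}, the parameters are subject to
\begin{equation}
\label{eq:params}
\gamma\kappa_s^2\le\tfrac14\;,\qquad n\ge\gamma T\max\{1,\cN(1/\gamma T)\}\;.
\end{equation}

\subsection{Smoothness Promoting SGD}

The scale is tied to the learning problem by a link condition, and regularity is measured against the benchmark space $\cH_a$.

\begin{assumption}[Link Condition]
\label{ass:link}
For some $a>0$ and $\um>0$, all $h\in\cH$ satisfy $\um\|h\|_{-a}\le\|\cS h\|_{L^2}$.
\end{assumption}

\begin{definition}[Distance Function]
For $0\le s\le a$ and $R\geq0$, let
\[
d_s(R):=\inf\big\{\|L^s(L^{-a}g-f_\cH)\|\;:\;g\in\cH,\ \|g\|\le R\big\}\;.
\]
\end{definition}

\begin{theorem}[Excess Risk]
\label{thm:main}
Let Assumptions \ref{ass:bounded} and \ref{ass:link} and condition \eqref{eq:params} hold. Let $0\le s\le a$, $\beta=\frac{a-s}{2(a+s)}$ and $f_\cH\in\cD(L^s)$. Then, for every $R>0$,
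\begin{equation}
\label{eq:main}
\E\|\cS(\bar f_T-f_\cH)\|_{L^2}^2\;\lesssim\;
\frac{d_s^2(R)+\um^{-4\beta}R^2(\gamma T)^{-2\beta}}{\gamma T}
+\Big(\frac{\sigma_*^2}{n}+\frac{\Sigma^2}{bT}\Big)\,\cN(1/\gamma T)\;.
\end{equation}
\end{theorem}

The proof is completed in Appendix \ref{app:final}. The main theorem of \cite{MR20} is stated there in two forms, in Section 4.2 and in Appendix D.2, with different noise constants and remainders. Both follow from \eqref{eq:main}.

\begin{corollary}[The Bounds of M\"ucke and Reiss]
\label{cor:MR}
In the setting of Theorem \ref{thm:main}, let $\Tr[\cT_s^\nu]<\infty$ for some $\nu\in(0,1]$. Then
\[
\E\|\cS(\bar f_T-f_\cH)\|_{L^2}^2\le C\left[
\frac{d_s^2(R)+R^2(\gamma T)^{-2\beta}}{\gamma T}
+V^2\,\frac{\cN(1/\gamma T)}{n}+\frac{\Sigma^2}{bT}(\gamma T)^\nu+\Omega\right]
\]
in each of the following cases:\\
{\bf (a)} $V=M$ and $\Omega=\sqrt{\gamma T/n}\;R^2(\gamma T)^{-\beta}$.\\
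{\bf (b)} $V=\sigma+2\|\cS f_\cH\|_\infty$ and $\Omega=0$, where $\sigma^2$ is any almost sure bound on $\E[y^2|x]$.\\
The constant $C$ depends only on $\kappa_s$, $\um$, $\beta$, $\|L^{s-a}\|$ and $\Tr[\cT_s^\nu]$.
\end{corollary}

Case (a) gives the first form, because $\Omega$ is one of the nonnegative summands of the remainder $\Omega_n(\gamma T)$ in \cite{MR20}. Case (b) gives the second, with $\sigma$ taken from the moment assumption made there. In both forms, the factor $\Sigma_T(R)$ of \cite{MR20} is at least a constant times $M+\|L^sf_\cH\|$, so it dominates our $\Sigma$ up to a constant.

Some remarks are in order.

{\bf (a) The remainder.} In \cite{MR20} the remainder contains $\gamma^2T^5\delta_n$, where
\[
\delta_n=2\exp\Big(-c\sqrt{n/(\gamma T\,\cN(1/\gamma T))}\Big)\;.
\]
This is not small when $n$ is comparable to $\gamma T\,\cN(1/\gamma T)$, which \eqref{eq:params} allows. No such term arises here, since our estimates conditional on $\mathbf z$ hold for almost every sample.

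{\bf (b) Learning rates.} Let $\cN(\lam)=O(\lam^{-\nu})$, and let $bT$ be at least of order $n$. If $f_\cH\in\cH_a$, then $d_s$ vanishes at some $R$. Taking $\gamma T\simeq n^{1/(1+2\beta+\nu)}$, subject to \eqref{eq:params}, gives the rate $n^{-(1+2\beta)/(1+2\beta+\nu)}$. If only $f_\cH\in\cH_s$, use $d_s\le\|f_\cH\|_s$ and let $R\to0$. Then $\gamma T\simeq n^{1/(1+\nu)}$ gives $n^{-1/(1+\nu)}$. These are the rates of \cite{MR20}, and $\Tr[\cT_s^\nu]<\infty$ is not needed for them.

{\bf (c) Where the proof is shorter.} The variance analysis imported from \cite{MNR19}, the uniform bound on the GD iterates and the three estimation error terms for GD are all replaced by the two applications of \eqref{eq:master}. The concentration inequalities and the integration of their tails are replaced by Lemma \ref{lem:moment}. The Heinz and Cordes inequalities and the range inclusion are replaced by the fact that inversion reverses the operator order. The only filter estimate is a bound on a geometric sum.

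{\bf (d) Origin of the ingredients.} The use of population GD as a reference, and the expansion of SGD in martingale differences conditionally on the sample, appear in \cite{LR17}. The bound on $v$ is a scalar, finite-time relative of the bound on the stationary covariance of one-pass SGD in \cite{JKK17}. Inequality \eqref{eq:compare} is a quadratic form version of the comparison that \cite{GLZ17} obtain from a second order decomposition of inverses. Lemma \ref{lem:moment} uses the classical counting argument for even moments of independent sums. What we add is their combination through \eqref{eq:master}, which makes the conditional risk bound a polynomial in two scalar statistics of the sample.

\subsection{Preconditioning SGD}
\label{sec:pre}

Our bound on the estimation error uses no link or source condition. It therefore also covers the source condition under which \cite{MR20} derive rates for preconditioned SGD. For $s<0$, Assumption \ref{ass:bounded} includes the requirement $K_x\in\cD(L^{-s})$, and $\cS$ extends to $\cH_s$ by $\cS f(x)=\inner{L^sf,\phi_x}$.

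\begin{corollary}
\label{cor:pre}
Let $s\in\mathbb R$, let $T$ be even, and let Assumption \ref{ass:bounded} and \eqref{eq:params} hold. If $f_\cH=L^{-s}\cT_s^\beta g$ with any $\beta\ge0$ and $\|g\|\le R$, then
\[
\E\|\cS(\bar f_T-f_\cH)\|_{L^2}^2\;\lesssim\;R^2\Big(\frac{1+2\beta}{\gamma T}\Big)^{1+2\beta}+\Sigma^2\Big(\frac1n+\frac1{bT}\Big)\cN(1/\gamma T)\;.
\]
\end{corollary}

\begin{thebibliography}{99}

\bibitem{BMM19}
G.~Blanchard, P.~Math\'e and N.~M\"ucke.
Lepskii principle in supervised learning.
arXiv:1905.10764, 2019.

\bibitem{GLZ17}
Z.-C.~Guo, S.-B.~Lin and D.-X.~Zhou.
Learning theory of distributed spectral algorithms.
{\em Inverse Problems}, 33(7):074009, 2017.

\bibitem{JKK17}
P.~Jain, S.~M.~Kakade, R.~Kidambi, P.~Netrapalli, V.~K.~Pillutla and A.~Sidford.
A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares).
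arXiv:1710.09430, 2017.

\bibitem{LR17}
J.~Lin and L.~Rosasco.
Optimal rates for multi-pass stochastic gradient methods.
{\em Journal of Machine Learning Research}, 18(97):1--47, 2017.

\bibitem{LRRC18}
J.~Lin, A.~Rudi, L.~Rosasco and V.~Cevher.
Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces.
{\em Applied and Computational Harmonic Analysis}, 2018.

\bibitem{MMO25}
A.~Meterez, D.~Morwani, C.-A.~Oncescu, J.~Wu, C.~Pehlevan and S.~Kakade.
A simplified analysis of SGD for linear regression with weight averaging.
arXiv:2506.15535, 2025.

\bibitem{MoR22}
J.~Mourtada and L.~Rosasco.
An elementary analysis of ridge regression with random design.
arXiv:2203.08564, 2022.

\bibitem{MNR19}
N.~M\"ucke, G.~Neu and L.~Rosasco.
Beating SGD saturation with tail-averaging and minibatching.
In {\em Advances in Neural Information Processing Systems}, 2019.

\bibitem{MR20}
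N.~M\"ucke and E.~Reiss.
Stochastic gradient descent in Hilbert scales: smoothness, preconditioning and earlier stopping.
arXiv:2006.10840, 2020.

\bibitem{PRB18}
L.~Pillaud-Vivien, A.~Rudi and F.~Bach.
Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes.
In {\em Advances in Neural Information Processing Systems}, 2018.

\bibitem{VFKR26}
S.~Vary, T.~Farghly, I.~Kuzborskij and P.~Rebeschini.
On-average stability of multipass preconditioned SGD and effective dimension.
arXiv:2603.11989, 2026.

\end{thebibliography}

\appendix
\bigskip
\noindent{\bf\Large Appendix}

\section{Notation}

Assumption \ref{ass:bounded}, condition \eqref{eq:params} and $f_\cH\in\cH_s$ are in force throughout. Write $\lam=1/(\gamma T)$, $\cN=\cN(\lam)$, $\phi_i=\phi_{x_i}$ and
\[
A=\cT_s\;,\qquad \hA=\frac1n\sum_{i=1}^n\phi_i\otimes\phi_i\;,\qquad A_\lam=A+\lam\;,\qquad\hA_\lam=\hA+\lam\;.
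\]
Then $\cN=\E\|A_\lam^{-1/2}\phi_x\|^2$, and \eqref{eq:params} says that $n\lam\ge\max\{1,\cN\}$. The spectra of $A$ and $\hA$ lie in $[0,1/\gamma]$, and for $\omega$ in this interval
\begin{equation}
\label{eq:geo}
\gamma\sum_{j=0}^{T-1}(1-\gamma\omega)^j\le\min\Big\{\frac1\omega,\frac1\lam\Big\}\le\frac2{\omega+\lam}\;.
\end{equation}
The order of self-adjoint operators is denoted by $\preceq$. Recall that inversion reverses it on positive invertible operators.

We work with $h_t=L^sf_t$ and $h_*=L^sf_\cH$, so that
\[
\|\cS(\bar f_T-f_\cH)\|_{L^2}=\|A^{1/2}(\bar h_T-h_*)\|\;.
\]
Let $G(h)$, $\hat G(h)$ and $G_t(h)$ be the averages of $(y-\inner{h,\phi_x})\phi_x$ over $\rho$, over the sample and over the $t$-th mini-batch. Recursion \eqref{eq:sgd} reads $h_t=h_{t-1}+\gamma G_t(h_{t-1})$. Every function $x\mapsto\inner{h,\phi_x}$ lies in the $L^2$-closure of $\cS\cH$. The definition of $f_\cH$ thus gives $G(h_*)=0$, whence $G(h)=A(h_*-h)$. Population GD, started at $u_0=0$, is therefore
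\[
u_t=u_{t-1}+\gamma G(u_{t-1})=h_*-(I-\gamma A)^th_*\;.
\]
Since $\|u_t\|\le\|h_*\|$, almost surely
\begin{equation}
\label{eq:popres}
|y-\inner{u_t,\phi_x}|\le\Sigma\;.
\end{equation}
Finally, put
\[
\sigma_t^2=\esssup_x\ \E\big[(y-\inner{u_t,\phi_x})^2\,\big|\,x\big]\;,\qquad
\sigma_{\rm av}^2=\frac1T\sum_{t=0}^{T-1}\sigma_t^2\le\Sigma^2\;,\qquad
\Delta=\lam\|A_\lam^{-1/2}h_*\|\;.
\]

\section{Calculations in Hilbert Scales}

The link condition is used only in the following lemma.

\begin{lemma}
\label{lem:link}
In the setting of Theorem \ref{thm:main}, $\Delta\le\sqrt\lam\,\big(d_s(R)+\um^{-2\beta}R\lam^\beta\big)$.
\end{lemma}

\begin{proof}
Assumption \ref{ass:link}, applied to $L^{-s}h$, says that $\Lambda:=\um^2L^{-2(a+s)}\preceq A$. Hence $A_\lam^{-1}\preceq(\Lambda+\lam)^{-1}$. Moreover, $L^{s-a}=\um^{-2\beta}\Lambda^\beta$ and $0\le\beta\le\frac12$. For $\|g\|\le R$ we get
\[
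\|A_\lam^{-1/2}L^{s-a}g\|\le\um^{-2\beta}\|(\Lambda+\lam)^{-1/2}\Lambda^\beta g\|\le\um^{-2\beta}\lam^{\beta-1/2}R\;.
\]
Add $\|A_\lam^{-1/2}(h_*-L^{s-a}g)\|\le\lam^{-1/2}\|h_*-L^{s-a}g\|$ and take the infimum over $g$.
\end{proof}

\section{Error Bounds for SGD}

We split $\bar h_T-h_*$ into the approximation error $\bar u_T-h_*$ and the estimation error $\bar h_T-\bar u_T$.

\subsection{Bounding the Approximation Error}

\begin{proposition}
\label{prop:approx}
We have $\|A^{1/2}(\bar u_T-h_*)\|\le4\Delta$ and $\sigma_{\rm av}^2\le2\sigma_*^2+4\kappa_s^2\Delta^2/\lam$.
\end{proposition}

\begin{proof}
The weights in the tail average sum to $1+\epsilon/T$, where $\epsilon\in\{0,1\}$ is the parity of $T$. Thus $\bar u_T-h_*=r(A)h_*$ with
\begin{equation}
\label{eq:r}
r(\omega)=\frac\epsilon T-\frac2T\sum_{t=\lfloor T/2\rfloor+1}^T(1-\gamma\omega)^t\;.
\end{equation}
This is a difference of two numbers between $0$ and $\frac2T\sum_{j=0}^{T-1}(1-\gamma\omega)^j$. By \eqref{eq:geo}, $|r(\omega)|\le4\lam/(\omega+\lam)$, which proves the first claim. For the second, average
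\[
\sigma_t^2\le2\sigma_*^2+2\kappa_s^2\|u_t-h_*\|^2\le2\sigma_*^2+2\kappa_s^2\inner{h_*,(I-\gamma A)^th_*}
\]
over $t=0,\dots,T-1$ and apply \eqref{eq:geo} again.
\end{proof}

\subsection{Bounding the Estimation Error}
\label{app:estimation}

\begin{proposition}
\label{prop:est}
We have
\[
\E\|A^{1/2}(\bar h_T-\bar u_T)\|^2\lesssim\Big(\frac{\sigma_{\rm av}^2}{n}+\frac{\Sigma^2}{bT}\Big)\cN\;.
\]
\end{proposition}

\begin{proof}
Define the sampling noise and the mini-batch noise by
\[
\xi_k=\hat G(u_{k-1})-G(u_{k-1})\;,\qquad\zeta_k=G_k(h_{k-1})-\hat G(h_{k-1})\;,
\]
and let $Q=I-\gamma\hA$, so that $0\preceq Q\preceq I$. Since $\hat G(h)-\hat G(u)=-\hA(h-u)$,
\begin{equation}
\label{eq:unroll}
h_t-u_t=Q(h_{t-1}-u_{t-1})+\gamma(\xi_t+\zeta_t)=\gamma\sum_{k=1}^tQ^{t-k}(\xi_k+\zeta_k)\;.
\end{equation}
Our bound will depend on the sample through the two scalars
\[
U=\frac1T\sum_{k=1}^T\|A_\lam^{-1/2}\xi_k\|^2\;,\qquad Z=2+\|D\|_{HS}^2\;,\quad\text{where }D=\lam^{-1/2}A_\lam^{-1/2}(\hA-A)\;.
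\]

\medskip\noindent{\bf Step 1: Change of norm.}
For $h\in\cH$,
\[
\inner{h,A_\lam h}=\inner{h,\hA_\lam h}-\sqrt\lam\,\inner{A_\lam^{1/2}h,Dh}
\le\inner{h,\hA_\lam h}+\tfrac12\inner{h,A_\lam h}+\tfrac12\|D\|_{HS}^2\,\lam\|h\|^2\;.
\]
As $\lam\|h\|^2\le\inner{h,\hA_\lam h}$, this gives $A_\lam\preceq Z\hA_\lam$, that is,
\begin{equation}
\label{eq:compare}
\hA_\lam^{-1}\preceq ZA_\lam^{-1}\;.
\end{equation}

\medskip\noindent{\bf Step 2: A second moment inequality.}
Let $\Ez$ denote expectation over the mini-batches with the sample fixed, and set
\[
v=\max_{0\le t\le T}\ \max_{1\le i\le n}\ \Ez\big[(y_i-\inner{h_t,\phi_i})^2\big]\;.
\]
This is finite because there are finitely many index sequences. Under $\Ez$ the $\xi_k$ are constant. Given the earlier batches, $\zeta_k$ is a centered average of $b$ i.i.d.\ vectors. So the $\zeta_k$ are martingale differences, and
\begin{equation}
\label{eq:cov}
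\Ez[\zeta_k\otimes\zeta_k]\preceq\frac1{bn}\sum_{i=1}^n\Ez\big[(y_i-\inner{h_{k-1},\phi_i})^2\big]\,\phi_i\otimes\phi_i\preceq\frac vb\,\hA_\lam\;.
\end{equation}
Let $B_1,\dots,B_T$ be Hilbert--Schmidt operators from $\cH$ to a Hilbert space, depending only on the sample. Then
\begin{equation}
\label{eq:master}
\Ez\Big\|\sum_{k=1}^TB_k\hA_\lam^{-1/2}(\xi_k+\zeta_k)\Big\|^2\le TZU\sum_{k=1}^T\|B_k\|^2+\frac vb\sum_{k=1}^T\|B_k\|_{HS}^2\;.
\end{equation}
Indeed, by orthogonality the left side equals
\[
\Big\|\sum_kB_k\hA_\lam^{-1/2}\xi_k\Big\|^2+\sum_k\Ez\|B_k\hA_\lam^{-1/2}\zeta_k\|^2\;.
\]
For the first term use Cauchy--Schwarz and $\sum_k\|\hA_\lam^{-1/2}\xi_k\|^2\le TZU$, which follows from \eqref{eq:compare}. For the second use \eqref{eq:cov}.

\medskip\noindent{\bf Step 3: Application to the residuals.}
Fix $i$ and $t\le T$. Take the functionals $B_k=\gamma\inner{\hA_\lam^{1/2}Q^{t-k}\phi_i,\,\cdot\,}$ for $k\le t$, and $B_k=0$ otherwise. Their operator and Hilbert--Schmidt norms agree. By $Q^{2j}\preceq Q^j$ and \eqref{eq:geo},
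\[
\sum_k\|B_k\|^2=\gamma^2\sum_{j=0}^{t-1}\inner{\phi_i,\hA_\lam Q^{2j}\phi_i}\le2\gamma\kappa_s^2\le\frac12\;.
\]
Hence \eqref{eq:unroll} and \eqref{eq:master} give $\Ez\inner{h_t-u_t,\phi_i}^2\le2\kappa_s^2ZU/\lam+v/2$. Combine this with \eqref{eq:popres} through $(p+q)^2\le3p^2+\frac32q^2$, and maximize over $i$ and $t$. The result is $v\le3\Sigma^2+3\kappa_s^2ZU/\lam+\frac34v$, so
\begin{equation}
\label{eq:v}
v\le12\big(\Sigma^2+\kappa_s^2ZU/\lam\big)\;.
\end{equation}

\medskip\noindent{\bf Step 4: Application to the tail average.}
Averaging \eqref{eq:unroll} yields
\[
\bar h_T-\bar u_T=\sum_{k=1}^TW_k(\xi_k+\zeta_k)\;,\qquad W_k=\frac{2\gamma}T\sum_{t=\max\{k,\lfloor T/2\rfloor+1\}}^TQ^{t-k}\;.
\]
The $W_k$ commute with $\hA$, and $\|\hA_\lam W_k\|\le4/T$ by \eqref{eq:geo}. This time take
\[
B_k=A^{1/2}W_k\hA_\lam^{1/2}=A^{1/2}\hA_\lam^{-1/2}(\hA_\lam W_k)\;.
\]
By \eqref{eq:compare},
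\[
B_kB_k^*\preceq\frac{16}{T^2}A^{1/2}\hA_\lam^{-1}A^{1/2}\preceq\frac{16Z}{T^2}AA_\lam^{-1}\;,
\]
so $\|B_k\|^2\le16Z/T^2$ and $\|B_k\|_{HS}^2\le16Z\cN/T^2$. Now \eqref{eq:master} and \eqref{eq:v} give
\begin{equation}
\label{eq:conditional}
\Ez\|A^{1/2}(\bar h_T-\bar u_T)\|^2\le16Z^2U+\frac{192\,\cN}{bT}\Big(\Sigma^2Z+\frac{\kappa_s^2}{\lam}Z^2U\Big)\;.
\end{equation}

\medskip\noindent{\bf Step 5: Expectation over the sample.}
We have $D=\sum_iX_i$ with the centered i.i.d.\ operators
\[
X_i=\frac1{n\sqrt\lam}A_\lam^{-1/2}(\phi_i\otimes\phi_i-A)\;.
\]
Since $n\lam\ge\max\{1,\cN\}$,
\[
\|X_i\|_{HS}\le\frac{2\kappa_s^2}{n\lam}\le2\kappa_s^2\;,\qquad
n\E\|X_1\|_{HS}^2\le\frac{\kappa_s^2\cN}{n\lam}\le\kappa_s^2\;.
\]
In particular, $\E Z\le2+\kappa_s^2$. Next fix $k$. Then $A_\lam^{-1/2}\xi_k=\sum_iY_i$, where $Y_i$ is the vector $\frac1n(y_i-\inner{u_{k-1},\phi_i})A_\lam^{-1/2}\phi_i$ minus its mean. As $u_{k-1}$ is deterministic, the pairs $(X_i,Y_i)$ are i.i.d., and
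\[
\E\|A_\lam^{-1/2}\xi_k\|^2=n\E\|Y_1\|^2\le\sigma_{k-1}^2\,\cN/n\;.
\]
Use $Z^2\le8+2\|D\|_{HS}^4$, apply Lemma \ref{lem:moment} with $c=1+2\kappa_s^2$, and average over $k$:
\[
\E[Z^2U]\le(8+82c^4)\,\sigma_{\rm av}^2\,\cN/n\;.
\]
Because $\sigma_{\rm av}\le\Sigma$ and $\cN/n\le\lam$, we also have $\E[Z^2U]/\lam\lesssim\Sigma^2$. Taking expectations in \eqref{eq:conditional} finishes the proof.
\end{proof}

\subsection{Final Bounds}
\label{app:final}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Propositions \ref{prop:approx} and \ref{prop:est}, together with $\cN/n\le\lam$, give
\[
\E\|A^{1/2}(\bar h_T-h_*)\|^2\lesssim\Delta^2+\Big(\sigma_*^2+\frac{\Delta^2}\lam\Big)\frac\cN n+\frac{\Sigma^2\cN}{bT}
\le2\Delta^2+\Big(\frac{\sigma_*^2}n+\frac{\Sigma^2}{bT}\Big)\cN\;.
\]
Lemma \ref{lem:link} bounds $\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:MR}]
From $\omega/(\omega+\lam)\le(\omega/\lam)^\nu$ we get $\cN\le\Tr[\cT_s^\nu](\gamma T)^\nu$, which handles the term containing $bT$. Case (b) follows since $\sigma_*\le\sigma+\|\cS f_\cH\|_\infty$. For case (a), note that
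\[
\sigma_*\le\Sigma\le M+\kappa_s\big(d_s(R)+\|L^{s-a}\|R\big)\;.
\]
It remains to bound $d_s^2(R)\cN/n$ and $R^2\cN/n$. The first is at most $\lam d_s^2(R)$. For the second, $\cN/n$ is at most both $\lam$ and $\kappa_s^2/(n\lam)$. As $n\lam\ge1$ and $1-\beta\ge\frac12$,
\[
R^2\frac\cN n\le R^2\lam^\beta\Big(\frac{\kappa_s^2}{n\lam}\Big)^{1-\beta}\le\kappa_s^{2-2\beta}\frac{R^2\lam^\beta}{\sqrt{n\lam}}=\kappa_s^{2-2\beta}\,\Omega\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pre}]
For even $T$, \eqref{eq:r} gives $r(\omega)^2\le e^{-\omega/\lam}$. Hence
\[
\|A^{1/2}(\bar u_T-h_*)\|^2\le R^2\sup_{\omega\ge0}\omega^{1+2\beta}e^{-\omega/\lam}\le R^2\big((1+2\beta)\lam\big)^{1+2\beta}\;.
\]
Combine this with $\sigma_{\rm av}\le\Sigma$ and Proposition \ref{prop:est}, whose proof does not use the sign of $s$.
\end{proof}

\section{A Probabilistic Bound}

\begin{lemma}[Mixed Moment]
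\label{lem:moment}
Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ pairs of centered random vectors in real separable Hilbert spaces, where $X_i$ and $Y_i$ may be dependent. Suppose that $\|X_1\|\le c$ almost surely, $n\E\|X_1\|^2\le c^2$ and $n\E\|Y_1\|^2\le\tau^2$. Then
\[
\E\Big[\Big\|\sum_iX_i\Big\|^4\,\Big\|\sum_iY_i\Big\|^2\Big]\le41\,c^4\tau^2\;.
\]
\end{lemma}

\begin{proof}
The left side equals
\[
\sum_{i_1,\dots,i_6}\E\big[\inner{X_{i_1},X_{i_2}}\inner{X_{i_3},X_{i_4}}\inner{Y_{i_5},Y_{i_6}}\big]\;.
\]
A term vanishes if some index occurs exactly once. Group the other terms by the partition of the six positions into blocks of equal indices. The block sizes are $(6)$, $(4,2)$, $(3,3)$ or $(2,2,2)$, so there are $1+15+10+15=41$ partitions.

Bound each inner product by the product of the norms. The expectation then factorizes over the blocks, and each block has at most $n$ choices of index. A block with $j$ factors $X$ and $k$ factors $Y$ has $k\le2\le j+k$. By Cauchy--Schwarz it contributes at most
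\[
n\E\big[\|X_1\|^j\|Y_1\|^k\big]\le c^{j+k-2}\;n\E\big[\|X_1\|^{2-k}\|Y_1\|^k\big]\le c^j\tau^k\;.
\]
Each partition therefore contributes at most $c^4\tau^2$.
\end{proof}

\end{document}
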